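# Strong Laws for Kaplan–Meier *U*-Statistics of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong law for *U*-statistics requires only an integrable kernel. For right-censored data with Kaplan–Meier weights, it has been available in this generality for degrees one and two. We prove it for every degree. The subjects are i.i.d., and the censoring time is independent of the lifetime and of the covariate, which may be functional. Ties and arbitrarily heavy censoring are allowed, and the limit is the integral of the kernel over the range where lifetimes can be observed. The proof extracts an exact uncensored sample from the records of the censored sequence. It also gives maximal inequalities whose constants depend neither on the degree nor on the censoring law. If the kernel, multiplied by the true inverse censoring weights, has a moment of order $p\in(1,2)$, we obtain the Marcinkiewicz–Zygmund rate. If it has a second moment, we obtain a linear representation with remainder $o(n^{-1/2})$ almost surely, and hence the law of the iterated logarithm. We apply the results to censored conditional *U*-statistics based on delta sequences.

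**Keywords:** *U*-statistics; censored data; Kaplan–Meier estimator; records; strong law; law of the iterated logarithm; delta sequences

**MSC:** 60F15; 62N02; 62G20; 62G08

## 1. Introduction

*U*-statistics, introduced in [1], estimate quantities that involve several subjects at a time, such as rank correlations, measures of dispersion and the risks used in metric learning. Their basic theory needs very few assumptions. An integrable kernel gives the strong law [2,3]. A square integrable kernel gives an almost sure linear approximation, which carries the central limit theorem and the law of the iterated logarithm with it.

Under right censoring, each complete observation is reweighted by means of the Kaplan–Meier estimator [4]. This produces the inverse probability of censoring weighted (I.P.C.W.) *U*-statistics of [5]. Bouzebda, Nezzal and Zari [7] used these weights to extend the conditional *U*-statistics of [6] to censored responses, functional covariates and delta sequences. They control the weights through [8], on a fixed interval that stops short of the end of follow-up. On the whole range, the weights may be unbounded, they all depend on one another, and their relative error near the largest observations need not tend to zero. We ask whether the classical laws nevertheless hold there under moment conditions alone.

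For degree one, the strong law is the theorem of Stute and Wang [9], extended to covariates in [10]. Ref. [11] treats several independent samples, and [12] treats Kaplan–Meier *V*-statistics on a truncated range. Bose and Sen [13] proved the strong law for degree two by developing the reverse supermartingale method of [9]. That is the closest result to ours. We know of no strong law under a first moment condition for any higher degree.

For degree one, the central limit theorem is due to [14], and Ref. [15] obtained it under a weighted second moment condition alone. Limit distributions for degree two appear in [16,17], and asymptotic normality for general degree is studied in [5]. These results concern convergence in distribution. Almost sure representations of the Kaplan–Meier estimator are known on fixed or increasing intervals [18–20], and Ref. [21] gives laws of the iterated logarithm for the estimated distribution function.

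We prove three laws for every degree, assuming i.i.d. subjects and independent censoring: the strong law, the Marcinkiewicz–Zygmund law, and a linear representation with remainder $o(n^{-1/2})$ almost surely. Each holds under the classical moment condition that one would impose if the censoring law were known. The almost sure representation appears to be new even for degree one.

The strong law comes from a link with records. We select $k$ uncensored subjects according to their ranks on entering the sample. By Ignatov's theorem [22], they form an exact sample from the lifetime law on its observable range. The conditional probability of selecting a given $k$-tuple turns out to be at least its weight in the *U*-statistic. This gives a version for $k$-tuples of Efron's redistribution to the right [23], and it extends Mauro's inequality [24] to every degree.

Section 2 defines the estimators and the conditions. Section 3 states the main results, and Section 4 deals with conditional *U*-statistics. Applications and final comments follow in Sections 5 and 6. All proofs are in Section 7, and the classical results they use are stated in Appendix A.

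## 2. Preliminaries and Estimation Procedure

Let $(X_i,Y_i,C_i)$, $i\ge1$, be independent copies of $(X,Y,C)$. The covariate $X$ takes values in a separable Banach space $\mathcal X$, and the lifetime $Y$ and the censoring time $C$ are real. We observe $X_i$, $Z_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbb 1\{Y_i\le C_i\}$. Put $\xi_i=(X_i,Y_i)$ and $\Gamma(t)=\mathbb P(C\ge t)$.

Arrange the first $n$ subjects by increasing $Z$, with uncensored subjects first in case of a tie. Let $\Delta_{(m)}$ be the indicator in position $m$, and let $R_m=n-m+1$. If subject $i$ occupies position $m(i)$, its estimated and true weights are

$$
\widehat w_{n,i}=\Delta_i\prod_{m<m(i),\ \Delta_{(m)}=0}\Big(1-\frac1{R_m}\Big)^{-1},
\qquad w_i=\frac{\Delta_i}{\Gamma(Z_i)} .
$$

The order given to the remaining ties does not affect $\widehat w_{n,i}$, and $\widehat w_{n,i}/n$ is the Kaplan–Meier mass of subject $i$.

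Let $I(k,n)$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$, and write $\xi_{\mathbf i}=(\xi_{i_1},\dots,\xi_{i_k})$. For a measurable real kernel $\varphi$ and $n\ge k$, the *Kaplan–Meier U-statistic* is

$$
U_n(\varphi)=\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}\varphi(\xi_{\mathbf i})\prod_{l=1}^k\widehat w_{n,i_l}.
$$

Let $U_n^0(\varphi)$ be the same expression with the true weights. It is an ordinary *U*-statistic with kernel $\Psi=\varphi(\xi_1,\dots,\xi_k)\,w_1\cdots w_k$. For $\Phi\ge0$, set

$$
D_n(\Phi)=\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}\Phi(\xi_{\mathbf i})\Big|\prod_{l=1}^k\widehat w_{n,i_l}-\prod_{l=1}^k w_{i_l}\Big| .
$$

This bounds $|U_n(\varphi)-U_n^0(\varphi)|$ simultaneously for all kernels with $|\varphi|\le\Phi$. The target is

$$
\theta(\varphi)=\mathbb E\big[\varphi(\xi_1,\dots,\xi_k);\ \Gamma(Y_l)>0\text{ for all }l\le k\big].
$$

Lifetimes with $\Gamma(Y)=0$ are never observed. If $\Gamma(Y)>0$ a.s., then $\theta(\varphi)$ is the mean of the kernel.

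### 2.1. Conditions and Comments

The first condition is assumed throughout. The second is imposed when stated.

**(I)** $C$ is independent of $(X,Y)$.

**(M$_p$)** $\mathbb E\big[|\varphi(\xi_1,\dots,\xi_k)|^p\prod_{l\le k}\Gamma(Y_l)^{1-p};\ \Gamma(Y_l)>0\text{ for all }l\le k\big]<\infty$.

Condition (I) is the one used in [7]. Under it, (M$_p$) says exactly that $\mathbb E|\Psi|^p<\infty$, and then $\mathbb E\Psi=\theta(\varphi)$. Every integrable kernel satisfies (M$_1$), whatever the censoring law.

### 2.2. The Uniform Time Scale

The following standard device removes ties without changing any weight.

**Lemma 1.** *After independent uniform variables are adjoined to each subject, there are $\tilde Y,\tilde C\in[0,1]$, with no atoms in $[0,1)$, such that $\tilde C$ is independent of $(\xi,\tilde Y)$ and $\tilde Z=\min(\tilde Y,\tilde C)$ is uniform. Almost surely, $\Delta=\mathbb 1\{\tilde Y<\tilde C\}$, the $\tilde Z_i$ arrange the subjects as prescribed above, and $\tilde\Gamma(\tilde Y)=\Gamma(Y)$, where $\tilde\Gamma(t)=\mathbb P(\tilde C>t)$.*

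## 3. Asymptotic Results

### 3.1. Strong Consistency

We begin with a bound that holds for every sample size.

**Theorem 1.** *Assume (I), and let $k\ge1$. There are decreasing $\sigma$-fields $\mathcal E_n$ and a random $k$-tuple $\xi^*$ of uncensored observations, defined on an event $\Omega^*$, such that for every symmetric $\varphi\ge0$,*

$$
\mathbb E\big[\varphi(\xi^*)\mathbb 1_{\Omega^*}\big]=\theta(\varphi),
\qquad
U_n(\varphi)\le\mathbb E\big[\varphi(\xi^*)\mathbb 1_{\Omega^*}\mid\mathcal E_n\big]\quad\text{a.s. for all }n\ge k. \tag{1}
$$

*Consequently, for every kernel $\varphi$, every $\lambda>0$ and every $p>1$,*

$$
\mathbb E|U_n(\varphi)|\le\theta(|\varphi|),\quad
\mathbb P\Big(\sup_{n\ge k}|U_n(\varphi)|>\lambda\Big)\le\frac{\theta(|\varphi|)}{\lambda},\quad
\Big\|\sup_{n\ge k}|U_n(\varphi)|\Big\|_p\le\frac{p}{p-1}\,\theta(|\varphi|^p)^{1/p}. \tag{2}
$$

The last bound can fail for the true weights. Under heavy censoring, $U_n^0(\varphi)$ may have no moment of order $p$ even when $\varphi$ is bounded.

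**Theorem 2.** *Assume (I) and (M$_1$). Then, for every degree $k$,*

$$
D_n(|\varphi|)\to0\quad\text{and}\quad U_n(\varphi)\to\theta(\varphi)\qquad\text{a.s.}
$$

*If $\theta(|\varphi|^p)<\infty$ for some $p\ge1$, then $U_n(\varphi)\to\theta(\varphi)$ in $L^p$ as well.*

**Remark 1.** For a non-negative kernel, (M$_1$) is necessary for a finite limit. Indeed, if it fails, Theorem 2 applied to the kernels $\min(\varphi,a)$ gives $U_n(\varphi)\to\infty$ a.s. The normalization used in [13] is $U_n(\varphi)/U_n(1)$. Under (M$_1$), this ratio converges a.s. to $\theta(\varphi)/\theta(1)$ whenever $\theta(1)>0$.

### 3.2. Strong Consistency with Rates

**Theorem 3.** *Assume (I) and (M$_p$) for some $1<p<2$. Then*

$$
n^{1-1/p}D_n(|\varphi|)\to0\quad\text{and}\quad n^{1-1/p}\big(U_n(\varphi)-\theta(\varphi)\big)\to0\qquad\text{a.s.}
$$

At $p=2$, the estimation of the weights contributes to the leading term. Symmetrizing a kernel changes neither $U_n$ nor $\theta$, so let $\varphi$ be symmetric. Define

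$$
\varphi_1(e)=\mathbb E\big[\varphi(e,\xi_2,\dots,\xi_k)\,w_2\cdots w_k\big],\qquad V_i=w_i\,\varphi_1(\xi_i).
$$

On the uniform time scale, let $b(t)=\mathbb E(V_1\mid\tilde Z_1>t)$ and $H_0(dt)=\mathbb P(\tilde Z\in dt,\Delta=0)$. Put

$$
\psi_i=V_i-\theta(\varphi)+(1-\Delta_i)\,b(\tilde Z_i)-\int_0^{\tilde Z_i}\frac{b(t)}{1-t}\,H_0(dt).
$$

For continuous laws, this is the influence function of [14] for the kernel $\varphi_1$.

**Theorem 4.** *Assume (I), and let $\varphi$ be symmetric and satisfy (M$_2$). The $\psi_i$ are i.i.d. and centered, with finite variance $\sigma^2=\operatorname{Var}V_1-\int b^2\,dH_0$, and*

$$
U_n(\varphi)-\theta(\varphi)=\frac kn\sum_{i=1}^n\psi_i+o(n^{-1/2})\qquad\text{a.s.}
$$

The limit theorems for i.i.d. sums now apply directly.

**Corollary 1.** *Under the conditions of Theorem 4, $\sqrt n\,(U_n(\varphi)-\theta(\varphi))$ converges in distribution to $\mathcal N(0,k^2\sigma^2)$, and*

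$$
\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\,\big(U_n(\varphi)-\theta(\varphi)\big)=k\sigma\qquad\text{a.s.}
$$

## 4. Conditional *U*-Statistics under Censoring

Let $\mu$ be the law of $X$, and let $\varphi$ depend on the lifetimes only. Consider

$$
r(\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_k)\mid(X_1,\dots,X_k)=\mathbf x\big).
$$

Given measurable functions $\delta_n\ge0$ on $\mathcal X^2$, the estimator of [7], with our convention for ties and with $0/0=0$, is

$$
\widehat r_n(\mathbf x)=\frac{\sum_{\mathbf i\in I(k,n)}\varphi(Y_{i_1},\dots,Y_{i_k})\prod_l\widehat w_{n,i_l}\,\delta_n(x_l,X_{i_l})}{\sum_{\mathbf i\in I(k,n)}\prod_l\delta_n(x_l,X_{i_l})}.
$$

Set $\kappa_n(x,u)=\delta_n(x,u)/\int\delta_n(x,v)\mu(dv)$, where the integral is assumed positive and finite for $\mu$-a.e. $x$. We use the following conditions.

**(C.1)** There is $c_0<\infty$ such that $\int\kappa_n(x,u)\mu(dx)\le c_0$ for all $u$ and $n$.

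**(C.2)** $\int\kappa_n(\cdot,u)f(u)\mu(du)\to f$ in $L^1(\mu)$ for every bounded measurable $f$.

**(C.3)** $n^{-1}\int\kappa_n(\cdot,u)^2\mu(du)\to0$ in $\mu$-measure.

These conditions hold for every $\mu$ in the case of histograms whose partitions are nested, have $o(n)$ cells and generate the Borel $\sigma$-field. Then $c_0=1$, and (C.2) is martingale convergence. The function in (C.3) has integral at most the number of cells divided by $n$.

**Theorem 5.** *Assume (I) and (C.1)–(C.3). Suppose that $\Gamma(Y)>0$ a.s. and $\mathbb E|\varphi(Y_1,\dots,Y_k)|<\infty$. Then*

$$
\int\min\big(1,|\widehat r_n-r|\big)\,d\mu^{\otimes k}\to0\qquad\text{a.s.}
$$

This mode of convergence is weaker than the uniform rates considered in [7]. In return, $r$ need not be smooth, and $\Gamma(Y)$ need not be bounded away from zero. For related results in degree one, see [25].

## 5. Applications

In this section, we assume (I) and that $\Gamma(Y)>0$ a.s.

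### 5.1. Rank Correlation Coefficients

For a real covariate, Kendall's tau, the Bergsma–Dassios coefficient, Hoeffding's $D$ and the Blum–Kiefer–Rosenblatt coefficient have bounded kernels of degrees 2, 4, 5 and 6; see [7]. By Theorem 2, their I.P.C.W. versions are strongly consistent without any truncation of time. Corollary 1 applies as soon as $\mathbb E[1/\Gamma(Y)]<\infty$, possibly with $\sigma=0$.

### 5.2. Metric Learning

Let $\varphi_a$ be a loss of any degree, for instance a triplet loss. Suppose that it is continuous in a parameter $a$ ranging over a compact metric space, and that it has an integrable envelope. Such a class is covered by finitely many $L^1$-brackets of any given size. Since $U_n$ is monotone in the kernel, Theorem 2 gives

$$
\sup_a|U_n(\varphi_a)-\theta(\varphi_a)|\to0\qquad\text{a.s.}
$$

The risk of a minimizer of $U_n(\varphi_a)$ therefore converges a.s. to the smallest uncensored risk in the class.

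### 5.3. Heavy Censoring

Let $Y$ and $C$ be exponential with rates $1$ and $a$, and let $\varphi$ be bounded. Then (M$_p$) holds when $a(p-1)<1$. For $a<1$, Corollary 1 applies. For $a\ge1$, the error is a.s. $o(n^{-\gamma})$ for every $\gamma<1/(1+a)$. For comparison, the lifetime mass beyond the largest observation is of order $n^{-1/(1+a)}$ in probability.

## 6. Concluding Remarks

Under independent censoring, estimating the censoring law adds no assumption to the three almost sure laws considered here, whatever the degree. The record construction uses the fact that all subjects at risk share one censoring hazard. It does not cover censoring that depends on the covariate. We have also not determined the exact rates when $\sigma=0$.

## 7. Mathematical Development

**Proof of Lemma 1.** Let $U,U'$ be independent uniform variables. Put $Y'=(Y,0,U)$, $C'=(C,1,U')$ and $Z'=\min(Y',C')$, in the lexicographic order. Let $H(v)=\mathbb P(Z'\le v)$, $\tilde Y=H(Y')$ and $\tilde C=H(C')$, so that $\tilde Z=H(Z')$.

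Since $Z'$ has no atoms, $\mathbb E\tilde Z^j$ is the probability that a given one of $j+1$ copies of $Z'$ is the largest, namely $1/(j+1)$. Hence $\tilde Z$ is uniform. An atom of $\tilde Y$ or $\tilde C$ in $[0,1)$ would be an atom of $\tilde Z$, so there is none. It follows that $\tilde Y\ne\tilde C$ a.s. and that the $\tilde Z_i$ are a.s. distinct. The monotonicity of $H$ now gives the claims about $\Delta$ and the arrangement. Finally, $\tilde\Gamma(\tilde Y)=\mathbb P(\Delta=1\mid Y')=\Gamma(Y)$ a.s. □

In Sections 7.1–7.4, we work on the uniform scale and drop the tildes. The mark $\xi$ keeps the original covariate and lifetime, and we append the new lifetime to it. Let $O_i$ denote all the variables of subject $i$. Write

$$
S(t)=\mathbb P(Y>t),\qquad\Gamma(t)=\mathbb P(C>t),\qquad h(t)=S(t)\Gamma(t)=1-t .
$$

Then $\Gamma(Y)>0$ means $Y<1$. Also, $H_0(dt)\le dt$, and $-\log\Gamma(t)=\int_0^t dH_0/h$ for $t<1$.

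### 7.1. The Record Construction

**Proof of Theorem 1.** Let

$$
J_i=\#\{j\le i:\ Z_j\ge Z_i\}
$$

be the rank of subject $i$, counted from the top, when it enters the sample. Put $\tau_0=0$. At step $l=1,\dots,k$, consider the subjects of the infinite sequence that satisfy

$$
\Delta_i=1,\qquad Z_i>\tau_{l-1},\qquad J_i\le k-l+1 .
$$

Select the one with the smallest $Z_i$, and call this value $\tau_l$. Let $\Omega^*$ be the event that all $k$ steps succeed, and let $\xi^*$ consist of the selected marks.

*The law of the selected subjects.* By Lemma A1, the sets $\{Z_i:J_i=j\}$, $j\ge1$, are independent Poisson processes with intensity $dt/h(t)$. Given all the $Z_i$, the pairs $(\Delta_i,\xi_i)$ are independent, and the law of each depends only on its own $Z_i$. By the marking theorem, the sets

$$
\{(Z_i,\xi_i):\ J_i=j,\ \Delta_i=1\},\qquad j\ge1,
$$

are independent Poisson processes with intensity

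$$
\frac{\Gamma(t)\,F(dt,de)}{h(t)}=\frac{F(dt,de)}{S(t)},\qquad t<1,
$$

where $F$ is the law of $(Y,\xi)$. Each of them has no point with time in $(s,t]$ with probability $S(t)/S(s)$.

Step $l$ takes the first point after $\tau_{l-1}$ in a union of $k-l+1$ of these processes. By the strong Markov property, the selected times and marks have, on $0=t_0<t_1<\dots<t_k<1$, the law

$$
\prod_{l=1}^k(k-l+1)\Big(\frac{S(t_l)}{S(t_{l-1})}\Big)^{k-l+1}\frac{F(dt_l,de_l)}{S(t_l)}
=k!\prod_{l=1}^kF(dt_l,de_l).
$$

This is the computation behind Rényi's representation of order statistics [26]. It proves the equality in (1).

*The probability of selecting a given tuple.* Let $\mathcal E_n$ be generated by the unordered collection $\{O_1,\dots,O_n\}$ and by $O_{n+1},O_{n+2},\dots$. Given $\mathcal E_n$, the labels $1,\dots,n$ are assigned to the $n$ positions uniformly at random.

Let $J_{(m)}$ be the value of $J$ for the subject in position $m$. It is the rank of this subject's label among the labels in positions $m,\dots,n$. These ranks encode the assignment bijectively. Given $\mathcal E_n$, they are therefore independent, and $J_{(m)}$ is uniform on $\{1,\dots,R_m\}$.

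Fix a set $A=\{m_1<\dots<m_k\}$ of uncensored positions, and put $r_m=\#\{l:m_l\ge m\}$. A subject with label greater than $n$ whose time precedes that of position $m_l$ has $J\ge k-l+2$. It is therefore not eligible at step $l$. Hence the selected subjects are exactly those of $A$ if and only if

$$
J_{(m)}\le r_m\ \text{ for }m\in A,\qquad J_{(m)}>r_m\ \text{ for every uncensored }m\notin A .
$$

We have $r_m\le R_m$, with strict inequality for $m\notin A$. The conditional probability of this event is thus

$$
\pi_n(A)=\prod_{m\in A}\frac{r_m}{R_m}\prod_{m\notin A,\ \Delta_{(m)}=1}\frac{R_m-r_m}{R_m}.
$$

As $m$ runs through $A$, $r_m$ takes the values $k,\dots,1$. As $m$ runs through the complement of $A$, $R_m-r_m$ takes the values $n-k,\dots,1$. Including the censored positions in the second product would therefore give $k!(n-k)!/n!$ in total. Consequently,

$$
\binom nk\pi_n(A)=\prod_{m<m_k,\ \Delta_{(m)}=0}\Big(1-\frac{r_m}{R_m}\Big)^{-1}
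\ \ge\prod_{m<m_k,\ \Delta_{(m)}=0}\Big(1-\frac1{R_m}\Big)^{-r_m},
$$

by Bernoulli's inequality. The right side is exactly the product of the $k$ estimated weights in $A$. Multiplying by the value of $\varphi$ on $A$ and summing over $A$ proves the inequality in (1).

For (2), apply (1) to the symmetrization of $|\varphi|$, and use Doob's inequalities for reverse martingales together with Jensen's inequality. □

### 7.2. The Weights up to the Largest Observation

From now on, $N$ runs through the powers of two greater than $k$, and $N\le n\le2N$. The letter $c$ denotes constants that do not depend on $N$, $n$ or the sample. Put

$$
x(t)=1+Nh(t),\qquad t_N=1-1/N .
$$

Fix $0<\eta\le1/20$, and define

$$
B=B_N=1+\sup_{n,d,I}\frac{\big|\#\{i\le n:Z_i\in I,\Delta_i=d\}-n\mathbb P(Z\in I,\Delta=d)\big|}{(1+N|I|)^{1/2}\,x(\inf I)^{\eta}} .
$$

The supremum is over $N\le n\le2N$, $d\in\{0,1\}$ and all intervals $I\subset[0,1]$.

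**Lemma 2.** *For each $q\ge1$, $\mathbb EB_N^q\le c$. The same bound holds conditionally on any four of the $O_i$.*

**Proof.** We may assume that $q\eta>2$. First take $I=(1-a/N,1-a'/N]$ with integers $0\le a'<a\le N$. By the inequalities of Doob and Rosenthal, the numerator, maximized over $n$, has $q$th moment at most $c(1+N|I|)^{q/2}$. The supremum over these intervals therefore has $q$th moment at most $c\sum_{a\ge1} a(1+a)^{-q\eta}<\infty$.

Apart from the point $0$, any interval lies between two such intervals whose lengths differ by at most $3/N$, the inner one being possibly empty. This changes the bound only by constants.

Finally, replacing four observations by independent copies changes $B_N$ by at most $4$. This gives the conditional bound. □

Let $R(t)=\#\{i\le n:Z_i\ge t\}$. Define

$$
M_i(dt)=\mathbb 1\{Z_i\in dt,\Delta_i=0\}-\mathbb 1\{Z_i\ge t\}\frac{H_0(dt)}{h(t)},\qquad M=\sum_{i\le n}M_i,
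$$

$$
\lambda_i(t)=\mathbb 1\{t\le t_N\}\int_{[0,t)}\frac{dM_i}{h},\qquad L_n=\frac1n\sum_{i\le n}\lambda_i .
$$

Each $M_i$ is a counting process martingale, so that

$$
\mathbb E\lambda_i(t)=0,\qquad \mathbb E\lambda_i(t)^2\le\frac{\mathbb 1\{t\le t_N\}}{h(t)},\qquad|\lambda_i(t)|\le\frac{\mathbb 1\{t\le t_N\}}{h(t)} . \tag{3}
$$

For $t\le\max_{i\le n}Z_i$, put

$$
\rho_n(t)=\Gamma(t)\prod_{i\le n:\ Z_i<t,\ \Delta_i=0}\Big(1-\frac1{R(Z_i)}\Big)^{-1}.
$$

Then $\widehat w_{n,i}=w_i\,\rho_n(Z_i)$.

**Lemma 3.** *For all $t\le\max_{i\le n}Z_i$,*

$$
|L_n(t)|\le cB\,x(t)^{-1/2+\eta},\qquad|\rho_n(t)-1-L_n(t)|\le cB^8x(t)^{-3/5}.
$$

*The first bound holds for all $t<1$.*

**Proof.** By the definition of $B$,

$$
|R-nh|\le2Bx^{1/2+\eta}. \tag{4}
$$

For $s\ge2$, call $\{u\in[0,1]:s\le x(u)\le2s\}$ the shell of size $s$. On it, $s/2\le nh\le4s$. An interval $I$ in this shell has $N|I|\le s$, and $M(I)$ equals the centered count of censored points in $I$ minus $\int_I(R-nh)\,dH_0/h$. Hence (4) gives

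$$
|M(I)|\le cB(1+N|I|)^{1/2}s^{\eta}. \tag{5}
$$

For $t\le t_N$, split $[0,t)$ along the shells of sizes $s=2^jx(t)$, $j\ge0$. Since $1/h$ is monotone, integration by parts and (5) bound the contribution of each shell to $L_n(t)$ by $cBs^{-1/2+\eta}$. Summing over $j$ proves the first assertion.

Let $x_0=(16B)^4$, and suppose first that $x(t)\ge x_0$. Then (4) gives $|R-nh|\le nh/4$ on $[0,t]$. The values $R(Z_i)$ are distinct, and $0\le-\log(1-v)-v\le v^2$ for $0\le v\le1/2$. Therefore

$$
\Big|\log\rho_n(t)-L_n(t)-\int_{[0,t)}f\,dM\Big|\le\frac1{R(t)},\qquad f=\frac1R-\frac1{nh}=\frac{nh-R}{R\,nh}.
$$

We bound the integral by a blocking argument of the kind used in [18]. On a shell of size $s\ge x_0$, we have $|f|\le cBs^{-3/2+\eta}$, and $M$ has total variation at most $cs$.

Cut the shell into at most $\lceil\sqrt s\,\rceil$ intervals with $N|I|\le\sqrt s$. On each of them, $R-nh$ oscillates by at most $cBs^{1/4+\eta}$. Since $B\le s^{1/4}$, both $R$ and $nh$ oscillate by at most $cs^{1/2+\eta}$. It follows that $f$ oscillates by at most $cBs^{-7/4+\eta}$.

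Replace $f$ on each interval by one of its values, and use (5). The shell contributes at most

$$
c\sqrt s\cdot Bs^{-3/2+\eta}\cdot Bs^{1/4+\eta}+cs\cdot Bs^{-7/4+\eta}\le cB^2s^{-3/5}.
$$

Summing over the shells gives $|\log\rho_n(t)-L_n(t)|\le cB^2x(t)^{-3/5}$. Because $x(t)\ge x_0$, this bound and $|L_n(t)|$ are both at most a constant. Exponentiating, and using $L_n^2\le cB^2x^{-9/10}$, we obtain

$$
|\rho_n(t)-1-L_n(t)|\le cB^2x(t)^{-3/5},\qquad\rho_n(t)\le c .
$$

Now suppose that $x(t)<x_0$. Let $t_0$ solve $x(t_0)=x_0$, or put $t_0=0$ if $x(0)\le x_0$. In both cases, $\rho_n(t_0)\le c$ and $R(t_0)\le cx_0$. Since $\Gamma$ is non-increasing and $R(t)\ge1$,

$$
\rho_n(t)\le\rho_n(t_0)\prod_{j=R(t)+1}^{R(t_0)}\frac j{j-1}\le cx_0 .
$$

Thus $|\rho_n(t)-1-L_n(t)|\le cB^4\le cB^8/x(t)$. □

Expand $\prod_l\big(1+(\rho_n(t_l)-1)\big)$, and use $2uv\le u^2+v^2$ in the terms with at least two factors. For $t_1,\dots,t_k\le\max_{i\le n}Z_i$, Lemma 3 then gives

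$$
\Big|\prod_l\rho_n(t_l)-1\Big|\le cB^{8k}\sum_lx(t_l)^{-1/2+\eta}, \tag{6}
$$

$$
\Big|\prod_l\rho_n(t_l)-1-\sum_lL_n(t_l)\Big|\le cB^{8k}\sum_lx(t_l)^{-3/5}. \tag{7}
$$

The next lemma absorbs the random factor $B_N$ with no logarithmic loss.

**Lemma 4.** *Let $1<p\le2$, $\gamma=1-1/p$, $\alpha>\gamma$ and $q\ge1$. Let $g\ge0$ satisfy $\mathbb Eg(O)^p<\infty$.*

*(a) We have $\sum_N\big(N^\gamma\,\mathbb E[g(O)\,x(Z)^{-\alpha}]\big)^p<\infty$.*

*(b) If $0\le g_N\le g$ and $\sum_N(N^\gamma\,\mathbb Eg_N)^p<\infty$, then $B_N^q\,N^{-1/p}\sum_{i\le2N}g_N(O_i)\to0$ a.s.*

*(c) Let $\Psi\in L^p$, and let $A_N(\alpha)$ be the U-statistic of $O_1,\dots,O_{2N}$ with kernel $|\Psi|\sum_lx(Z_l)^{-\alpha}$. Then $N^\gamma B_N^q\,A_N(\alpha)\to0$ a.s.*

**Proof.** (a) Take $0<\varepsilon<\min(\gamma,\alpha-\gamma)$, and put $\omega(y)=\min(y,1/y)^\varepsilon$. The variable $Nh(Z)$ is uniform on $(0,N)$. Hölder's inequality gives

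$$
\mathbb E[g\,x(Z)^{-\alpha}]\le\big(\mathbb E[g^p\,\omega(Nh(Z))^p]\big)^{1/p}\Big(\frac1N\int_0^\infty(1+y)^{-\alpha/\gamma}\omega(y)^{-1/\gamma}dy\Big)^{\gamma}.
$$

The integral is finite. Since $N$ is dyadic, $\sum_N\omega(Nu)^p$ is bounded in $u>0$, and (a) follows.

(b) Almost surely, $\max_{i\le2N}g(O_i)=o(N^{1/p})$. We may therefore replace $g_N$ by $g_N'=g_N\mathbb 1\{g^p\le N\}$. Expand the fourth power of the sum, and condition each term on the observations that occur in it. Lemma 2 and Rosenthal's inequality yield

$$
\mathbb E\Big(B_N^qN^{-1/p}\sum_{i\le2N}g_N'(O_i)\Big)^4
\le cN^{-4/p}\,\mathbb E\Big(\sum_{i\le2N}g_N'(O_i)\Big)^4
\le c(N^\gamma\mathbb Eg_N)^4+cN^{1-4/p}\,\mathbb E[g^4;g^p\le N].
$$

The first term is summable by assumption. The second sums to at most $c\,\mathbb Eg^p$. This proves (b).

(c) Let $g_N(o)$ be the sum over $l$ of the conditional expectations of the kernel given $O_l=o$. Define $g$ in the same way from the kernel $k|\Psi|$. Then $0\le g_N\le g\in L^p$ and $\mathbb Eg_N=\mathbb E[g\,x(Z)^{-\alpha}]$. By Lemma A2,

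$$
A_N(\alpha)\le\frac1{2N}\sum_{i\le2N}g_N(O_i)+|Q_N|,\qquad\|Q_N\|_p\le cN^{-2\gamma}\|\Psi\|_p .
$$

Parts (a) and (b) handle the first term. For the second, Hölder's inequality and Lemma 2 give $\mathbb E[N^\gamma B_N^q|Q_N|]\le cN^{-\gamma}$, which is summable. □

### 7.3. The Strong Laws

**Proof of Theorem 2.** Fix $\tau<1$, and put $\Phi_\tau=|\varphi|\,\mathbb 1\{\max_lY_l>\tau\}$. Lemma 2 and the Borel–Cantelli lemma show that $B_N=o(N^\varepsilon)$ a.s. for every $\varepsilon>0$. For $t\le\tau$, we have $x(t)\ge N(1-\tau)$. By (6), almost surely,

$$
D_n(|\varphi|)\le o(1)\,U_n^0(|\varphi|)+U_n(\Phi_\tau)+U_n^0(\Phi_\tau).
$$

Apply the classical strong law to the two terms with true weights, and apply (2) to the middle term. This gives

$$
\mathbb P\Big(\limsup_nD_n(|\varphi|)>\lambda+\theta(\Phi_\tau)\Big)\le\frac{\theta(\Phi_\tau)}\lambda .
$$

Since $\theta$ only involves lifetimes smaller than $1$, dominated convergence gives $\theta(\Phi_\tau)\to0$ as $\tau\uparrow1$. Hence $D_n(|\varphi|)\to0$ a.s., and $U_n(\varphi)$ has the same limit as $U_n^0(\varphi)$, namely $\theta(\varphi)$.

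If $\theta(|\varphi|^p)<\infty$, then (1) shows that the variables $|U_n(\varphi)|^p$ are uniformly integrable. This gives the convergence in $L^p$. □

**Proof of Theorem 3.** Put $\gamma=1-1/p<1/2$, and choose $\eta$ so that $1/2-\eta>\gamma$. By (6),

$$
\max_{N\le n\le2N}D_n(|\varphi|)\le cB_N^{8k}A_N(1/2-\eta).
$$

This is $o(N^{-\gamma})$ a.s. by Lemma 4(c). Moreover, $U_n^0(\varphi)-\theta(\varphi)=o(n^{-\gamma})$ a.s. This follows from the Marcinkiewicz–Zygmund law for its linear part and from Lemma A2 for the rest. □

### 7.4. The Linear Representation

**Proof of Theorem 4.** Put $\chi_i=\int b\,dM_i$, so that $\psi_i=V_i-\theta(\varphi)+\chi_i$. We have $V_1=\mathbb E(\Psi\mid O_1)\in L^2$. Hardy's inequality and its dual show that $b$ and

$$
g(z)=|b(z)|+\int_0^z\frac{|b(u)|}{h(u)}\,du
$$

belong to $L^2(0,1)$. Thus $|\chi_i|\le g(Z_i)$, $\mathbb E\chi_i=0$ and $\mathbb E\chi_i^2=\int b^2dH_0$. Since $V_1=0$ when $\Delta_1=0$, Fubini's theorem gives $\mathbb E(V_1\chi_1)=-\int b^2dH_0$. This proves the formula for $\sigma^2$.

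By Lemma A2,

$$
U_n^0(\varphi)-\theta(\varphi)=\frac kn\sum_{i\le n}\big(V_i-\theta(\varphi)\big)+o(n^{-1/2})\qquad\text{a.s.}
$$

It remains to show that

$$
U_n(\varphi)-U_n^0(\varphi)=\frac kn\sum_{i\le n}\chi_i+o(n^{-1/2})\qquad\text{a.s.} \tag{8}
$$

All remainders below are almost sure and uniform over $N\le n\le2N$.

*Linearizing the weights.* Write $\Psi_{\mathbf i}$ for $\Psi$ evaluated at the subjects in $\mathbf i$. By (7), Lemma 4(c) and symmetry,

$$
U_n(\varphi)-U_n^0(\varphi)=\frac kn\,\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}\sum_{m\le n}\Psi_{\mathbf i}\,\lambda_m(Z_{i_1})+o(N^{-1/2}).
$$

By (3), $|\lambda_m(t)|/n\le2/x(t)$. The terms in which $m$ is a coordinate of $\mathbf i$ therefore contribute at most $cA_N(3/5)=o(N^{-1/2})$. The other terms add up to $k(1-k/n)W_n$, where $W_n$ is the *U*-statistic of degree $k+1$ with kernel

$$
K_N=\Psi(O_1,\dots,O_k)\,\lambda_{k+1}(Z_1).
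$$

*Projecting.* By (3), the conditional expectation of $K_N$ given $O_1,\dots,O_k$ is zero. The linear part of $W_n$ is therefore $n^{-1}\sum_{m\le n}\chi_{N,m}$, where

$$
\chi_{N,m}=\int_{[0,t_N]}\frac{\mathbb E[V_1;\,u<Z_1\le t_N]}{h(u)}\,M_m(du).
$$

Lemma A2 and (3) give

$$
\sum_NN\,\mathbb E\max_{N\le n\le2N}\Big|W_n-\frac1n\sum_{m\le n}\chi_{N,m}\Big|^2
\le c\,\mathbb E\Big[\Psi^2\sum_N\frac{\mathbb 1\{Nh(Z_1)\ge1\}}{Nh(Z_1)}\Big]\le2c\,\mathbb E\Psi^2 .
$$

Hence $W_n=n^{-1}\sum_{m\le n}\chi_{N,m}+o(N^{-1/2})$.

*Removing the cutoff.* Put $e_N=\mathbb E[V_1;Z_1>t_N]$. Almost surely,

$$
\frac1n\sum_{m\le n}(\chi_m-\chi_{N,m})=e_NL_n(t_N)+\frac1n\sum_{m\le n}\int_{(t_N,1)}b\,dM_m . \tag{9}
$$

Since $x\le2$ on $(t_N,1)$, Lemma 4(a) gives $\sum_NNe_N^2<\infty$. Also, $|L_n(t_N)|\le cB_N$ and $\mathbb EB_N^2\le c$. So the first term in (9) is $o(N^{-1/2})$.

The $m$th integral in the second term is bounded in absolute value by $g_N(Z_m)$, where

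$$
g_N(z)=\mathbb 1\{z>t_N\}\Big(|b(z)|+\int_{t_N}^z\frac{|b(u)|}{h(u)}\,du\Big)\le g(z).
$$

We have $\mathbb Eg_N(Z)=2\,\mathbb E[|b(Z)|;Z>t_N]$. By parts (a) and (b) of Lemma 4, the second term in (9) is also $o(N^{-1/2})$.

Thus $W_n=n^{-1}\sum_{m\le n}\chi_m+o(n^{-1/2})$. In particular, $W_n\to0$, so the factor $1-k/n$ can be dropped. This proves (8). □

### 7.5. The Conditional Estimator

**Proof of Theorem 5.** We treat the numerator and the denominator separately, with a deterministic normalization, as in [27]. For an integrable function $f$ of $k$ subjects, put

$$
T_nf(\mathbf x)=\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}f_{\mathbf i}\prod_l\kappa_n(x_l,X_{i_l}),
\qquad r_f(\mathbf x)=\mathbb E\big(f\mid(X_1,\dots,X_k)=\mathbf x\big).
$$

Let $\|\cdot\|$ be the norm of $L^1(\mu^{\otimes k})$. We claim that $\|T_nf-r_f\|\to0$ a.s. By (C.1), $\|T_nf\|$ is at most $c_0^k$ times the *U*-statistic of $|f|$. By truncation and the classical strong law, it is enough to prove the claim when $|f|\le1$.

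The function $\mathbb ET_nf$ is the image of $r_f$ under the $k$th tensor power of the operator in (C.2). These powers have norm at most $c_0^k$. They converge to the identity on products of bounded functions, whose span is dense. Hence $\|\mathbb ET_nf-r_f\|\to0$.

Put $v_n(\mathbf x)=\max_l\int\kappa_n(x_l,u)^2\mu(du)\ge1$. By the Cauchy–Schwarz inequality, two summands of $T_nf(\mathbf x)$ that share $j\ge1$ indices have covariance at most $2v_n(\mathbf x)^j$. Therefore

$$
\operatorname{Var}T_nf(\mathbf x)\le c\sum_{j=1}^k\big(v_n(\mathbf x)/n\big)^j,
$$

which tends to zero in measure by (C.3). Since $\mathbb E|T_nf(\mathbf x)|\le1$, dominated convergence gives $\mathbb E\|T_nf-r_f\|\to0$.

Changing one subject changes $\|T_nf-r_f\|$ by at most $2kc_0^k/n$. The bounded differences inequality and the Borel–Cantelli lemma complete the proof of the claim.

The normalized denominator of $\widehat r_n$ is $T_n1$, which tends to $1$ in norm a.s. The normalized numerator differs from $T_n\Psi$ by at most $c_0^kD_n(|\varphi|)$ in norm, and this tends to zero a.s. by Theorem 2. Finally, $r_\Psi=r$, by (I) and because $\Gamma(Y)>0$ a.s. Almost surely, the ratio therefore converges to $r$ in $\mu^{\otimes k}$-measure. □

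## Appendix A

**Lemma A1** (Ignatov's theorem; see [22])**.** *Let $Z_1,Z_2,\dots$ be i.i.d. uniform on $(0,1)$, and let $J_i=\#\{j\le i:Z_j\ge Z_i\}$. The sets $\{Z_i:J_i=j\}$, $j\ge1$, are independent Poisson processes on $(0,1)$ with intensity $dt/(1-t)$.*

**Lemma A2** ([2,3,28])**.** *Let $u_n(f)$ be the U-statistic of i.i.d. observations $O_i$ with an integrable kernel $f$ of degree $r$. Then $u_n(f)$ is a reverse martingale that converges a.s. to $\mathbb Ef$. Put $f_l(o)=\mathbb E(f\mid O_l=o)$. If $f\in L^p$ with $1<p\le2$, then for $N\ge r$,*

$$
\Big\|\sup_{n\ge N}\Big|u_n(f)-\mathbb Ef-\frac1n\sum_{i\le n}\sum_{l\le r}\big(f_l(O_i)-\mathbb Ef\big)\Big|\Big\|_p\le c_{r,p}\,N^{-2(1-1/p)}\|f\|_p .
$$

To obtain the last bound, apply the von Bahr–Esseen martingale inequality [28] $j$ times to the component of order $j\ge2$ in Hoeffding's decomposition. Its $L^p$ norm is at most $c\,n^{-j(1-1/p)}\|f\|_p$, and Doob's inequality gives the supremum.

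**Lemma A3** (Rosenthal [29])**.** *Let $q\ge2$, and let the $\zeta_i$ be independent. If they are centered, then*

$$
\mathbb E\Big|\sum\zeta_i\Big|^q\le c_q\Big[\Big(\sum\mathbb E\zeta_i^2\Big)^{q/2}+\sum\mathbb E|\zeta_i|^q\Big].
$$

*If they are non-negative, then*

$$
\mathbb E\Big(\sum\zeta_i\Big)^q\le c_q\Big[\Big(\sum\mathbb E\zeta_i\Big)^q+\sum\mathbb E\zeta_i^q\Big].
$$
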